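# Each product layer costs one logarithm: learning sum-product networks with arbitrary parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a learning algorithm for sum-product networks (SPNs), a standard family of deep generative models with tractable inference. Given an architecture of size $s$ and product depth $\Delta$, and samples generated with unknown parameters, it outputs a distribution within total variation distance $\varepsilon$ of the truth in time $\exp(O(\Delta\log(s/\varepsilon))^{\Delta+1})$. This is quasi-polynomial at every fixed depth. The guarantee (1) needs no rank, separation or minimum-weight condition; (2) allows shared nodes, and product nodes that split the same variables in different ways; and (3) extends to data contaminated by arbitrary outliers. We also prove that the exponent $\Delta+1$ is optimal for statistical query algorithms, a class which includes ours.

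## 1 Introduction

Sum-product networks (SPNs), also called probabilistic circuits, are generative models built from two operations: mixing distributions, and multiplying distributions on disjoint sets of variables [Dar03, PD11]; see [CVV20] for a survey. Every marginal probability of an SPN can be computed in one pass through the network. The family includes latent class models, latent trees and hidden Markov models. In a typical application one fixes an architecture and fits its parameters by EM or gradient descent. The log-likelihood is not concave, and these methods are not guaranteed to find a good model.

Can *any* efficient algorithm learn the distribution of an SPN, given its architecture and samples? Polynomially many samples suffice (see, e.g., [AA20]), so the question is computational. Some restriction is needed, because networks of logarithmic depth contain hidden Markov models, which are as hard to learn as noisy parities [MR06]. This leaves networks of small depth, the counterpart of the constant-depth Boolean circuits learned in [LMN93]. Existing guarantees do not cover these networks, for three reasons.

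1. **Exponential running time.** The estimators which apply to general architectures search over exponentially many candidate models [AA20].
2. **A single product layer.** The algorithms of [FOS08, CM19] allow arbitrary parameters, but only for mixtures of product distributions, and they are exponential in the number of components. Flattening a network with two product layers can already require exponentially many components.
3. **Non-degeneracy assumptions.** Spectral and algebraic methods need full-rank or separation conditions [MR06, ACH+11, JO14, GJM+24]. They also need a single latent tree, whereas the components of an SPN may factorize in unrelated ways.

To our knowledge, no subexponential algorithm was known for general networks with two product layers.

### 1.1 Our contributions

We show that every architecture of constant depth can be learned in quasi-polynomial time. We assume only the following.

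- **A1** The architecture is known, has size $s$, and has at most $\Delta$ product nodes on any path. Fan-ins are unrestricted.
- **A2** The data are generated by this architecture with some choice of parameters.

**Theorem 1** (informal, see Theorems 2 and 6). *Under **A1**–**A2**, for every fixed $\Delta$, the data distribution can be learned to total variation (TV) error $\varepsilon$ in time $\exp(O(\log^{\Delta+1}(s/\varepsilon)))$. Statistical query algorithms require complexity $\exp(\Omega(\log^{\Delta+1}s))$, even for $\varepsilon=1/5$.*

Thus the statistical query complexity of the problem is $\exp(\Theta(\log^{\Delta+1}s))$, for any accuracy between $1/5$ and $1/\mathrm{poly}(s)$. The learner is improper, as in the model of [KMR+94]: it returns a sampler and a density evaluator, rather than parameters for the given architecture.

**Contaminated data.** The algorithm tolerates arbitrary added outliers. If the network generates only an $\alpha$ fraction of the data, then the output is within Rényi divergence about $\ln(1/\alpha)$ of the network, after an $\varepsilon$ fraction of its mass is discarded. The proof needs this robustness even for clean data, since each product node treats the rest of the network as contamination.

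**Latent trees.** As a special case, we learn mixtures of latent tree models of bounded height in time quasi-polynomial in the number of hidden states. The transition matrices may be singular, and the components may use different known trees.

### 1.2 Prior work

The case $\Delta=1$ is that of mixtures of $k$ product distributions on $n$ variables. For binary variables, [FOS08] gave a running time of $(n/\varepsilon)^{O(k^3)}$, and [CM19] reduced the exponent to $O(k^2)$. Those bounds are polynomial for fixed $k$, which ours is not. Our concern is with wide networks and with depth beyond one. The gain in expressive power from depth is studied in [MM14].

For Gaussian location mixtures, density estimation without separation is possible in quasi-polynomial time [DK20, GKL25], and a polynomial bound was recently given in [DD26]. These are again models with a single layer.

Several of our ingredients have precedents. Using a learned predictor to supply warm starts for the next stage appears in [GKL25]. Sweeping through the sites while maintaining a cover of product states, and expanding to low degree around each, appears in quantum tomography [BBK+25]. Obtaining product measures by conditioning is familiar from [RT12, Aus20]. The decomposition of a divergence into one-step errors along a path underlies the Girsanov analysis of diffusion samplers in [CCL+23]; Lemma 8 uses a discrete, second-moment form of it.

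Our fitting step is related to Lewis's change of density [Lew78], to the optimality conditions for likelihood maximization over a convex class [LB99], and to positive semidefinite density models [RC21, PSD26]. The lower bound combines the Fourier argument of [BFJ+94] with the standard recursive circuit for parity.

## 2 Background on SPNs

We identify distributions on finite sets with their mass functions. Inequalities between distributions are pointwise.

### 2.1 Architectures, parameters and runs

**Architecture.** The variables $x_1,\dots,x_n$ take values in $[q]$. An architecture is a rooted directed acyclic graph in which each node $v$ has a nonempty *scope* $B_v\subseteq[n]$. The root has scope $[n]$. There are three kinds of node.

- A *leaf* has a single variable as its scope.
- The children of a *sum node* $v$ all have scope $B_v$.
- The scopes of the children of a *product node* $v$ partition $B_v$.

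The *depth* of a node is the largest number of product nodes on a path from it to a leaf, counting the node itself. The *product depth* $\Delta$ is the depth of the root. The *size* $s$ is an upper bound both on $q$ and on the total number of nodes and edges. In particular, $n,\Delta\le s$.

**Parameters and runs.** The parameters are a distribution on $[q]$ for each leaf and a distribution on the children of each sum node. A *run* starts at the root and uses independent randomness at each node it visits. At a sum node it moves to a random child. At a product node it moves to all children. At a leaf it draws the value of that variable. The law of the resulting $x\in[q]^n$ is the distribution of the network.

**The role of depth.** Let $x=(y,y)$ with $y$ uniform on $\{0,1\}^{n/2}$. This is an SPN with $\Delta=2$ and $s=O(n)$. Its overlap with a mixture $\sum_{z\le k}w_z\,a_z\otimes b_z$ is at most
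$$\sum_y\sum_z\sqrt{2^{-n/2}\,w_z\,a_z(y)\,b_z(y)}\le\sqrt{k}\,2^{-n/4}.$$
A mixture of product distributions therefore needs $2^{n/2}/4$ components to come within TV distance $1/2$ of it.

### 2.2 The computational model

We count arithmetic operations, square roots and biased coin flips at unit cost. A *statistical query* (SQ) of tolerance $\tau$ to a distribution $P$ specifies a function $\psi$ with values in $[-1,1]$, and receives $\mathbb E_P\psi$ up to an adversarial error of at most $\tau$ [Kea98].

## 3 Results

### 3.1 Results for SPNs of bounded depth

**Assumption 1** (architecture). The learner is given an architecture of size $s$ and product depth $\Delta\ge1$. The target $P^\star$ is its distribution under unknown parameters.

**Assumption 2** (data). The learner receives i.i.d. samples from a distribution $P\ge\alpha P^\star$, where $\alpha\in(0,1]$ is known.

Clean data correspond to $\alpha=1$. For $\alpha<1$, the remaining mass of $P$ is arbitrary.

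**Theorem 2** (learning SPNs). *Suppose that Assumptions 1 and 2 hold. Let $0<\varepsilon\le1/2$ and $L=\ln(s/(\alpha\varepsilon))$. For a universal constant $C$, there is an algorithm with time and sample complexity*
$$T=\exp\big((C\Delta L)^{\Delta}\,L\big)$$
*which, with probability at least $0.9$, outputs a distribution $M$ such that*
$$\mathsf{TV}(R,P^\star)\le\varepsilon\qquad\text{and}\qquad 1+\chi^2(R\,\|\,M)\le\frac{1+3\varepsilon}{\alpha}$$
*for some distribution $R$. In expected time $T$, one can sample exactly from $M$ and evaluate it within a factor $e^{\pm\varepsilon}$. The samples can be replaced by $T$ statistical queries of tolerance $1/T$.*

*Proof.* See Section 5. ∎

The factor $1/\alpha$ is natural, since $P$ could be an equal mixture of $1/\alpha$ networks with disjoint supports. For clean data we obtain the usual guarantees.

**Corollary 3** (TV and KL). *If $P=P^\star$, then either $\mathsf{TV}(P^\star,M)\le\varepsilon$ or $\mathsf{KL}(P^\star\|M)\le\varepsilon$ can be achieved with the complexity of Theorem 2, after enlarging $C$.*

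In particular, the expected log-likelihood of the output is within $\varepsilon$ of that of the true network.

### 3.2 Consequences for latent trees and continuous data

**Corollary 4** (latent trees). *Let $P$ be a mixture of at most $k$ latent tree models on the same $n$ observed leaves. Suppose that the trees are known, that every variable has at most $k$ states, and that every root-to-leaf path has at most $\Delta$ hidden variables. Then Corollary 3 holds with $L=\ln(nk\Delta/\varepsilon)$.*

**Corollary 5** (continuous leaves). *Suppose that the leaves of the network carry densities on $[0,1]$ of variation at most $V\ge1$. Then the TV guarantee of Corollary 3 holds with $L=\ln(sV/\varepsilon)$.*

The three corollaries are proved in Section 5.6.

### 3.3 A matching lower bound

**Theorem 6** (SQ lower bound). *Let $b\ge2$ and $\Delta\ge1$ be integers with $b^\Delta\le2^b$. There is an architecture with binary variables, product depth $\Delta$ and size $2^{3b+3}$ with the following property. Suppose that an algorithm makes $J$ statistical queries of tolerance $\tau$ and, for every choice of parameters, attains TV error $1/5$ with probability at least $1/2$. Then*
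$$J/\tau^2\ge\tfrac14\,2^{\,b^{\Delta+1}}.$$

*Proof.* See Section 6. ∎

Here $b=\Theta(\log s)$. For fixed $\Delta$, Theorems 2 and 6 therefore agree up to a constant factor in the exponent.

## 4 Technical overview

The parameters of an SPN need not be identifiable, so we do not try to recover the distribution of each node. Instead we find a linear space of moderate dimension which nearly contains it. Sum nodes are then easy, since we can add the spaces of the children. The difficulty is a product node with $m$ children, where the tensor product of the spaces has dimension exponential in $m$.

Let $R=R_1\otimes\dots\otimes R_m$ be the distribution of such a node. If runs visit it with probability $w$, then the marginal $P$ of the data on its scope satisfies $P\ge wR$. Write $P_i^x$ for the law of block $i$ under $P$, given the earlier blocks of $x$. The chain rule gives
$$\mathbb E_{x\sim R}\,\mathsf{KL}\big(R\,\|\,P_1^x\otimes\dots\otimes P_m^x\big)=\mathsf{KL}(R\,\|\,P)\le\ln(1/w).$$
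So the predictions made along a single sample form a product distribution $Q$ whose divergence from $R$ does not depend on $m$. Expanding $R=\bigotimes_i(Q_i+(R_i-Q_i))$, we can then drop all terms with more than logarithmically many differences. This raises the dimension to a logarithmic power, which accounts for one logarithm per layer.

There are two obstacles. First, we do not know the conditional laws of $P$. We therefore add one block at a time. A product distribution near $R$ on $t-1$ blocks yields a linear space on $t$ blocks. We fit a model $M$ using this space, and use the conditional laws of $M$ in place of those of $P$. It is essential that the quality of $M$ be determined by the data and not by the previous round, as otherwise errors would compound over $m$ rounds.

Second, most of $P$ may come from nodes which do not factorize over these blocks. Our approximation of $R$ is a signed function, and those nodes may put their mass exactly where it is negative. This rules out maximizing the likelihood over the linear space. We instead find $M$ such that, approximately,
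$$\mathbb E_P[(g/M)^2]\le\mathbb E_M[(g/M)^2]$$
for every $g$ in the space. This is a matrix inequality, and it holds at any stationary point of a smooth objective. It forces $1+\chi^2(R\|M)\lesssim1/w$, whatever the rest of $P$ is. The argument needs approximation in $L^2$, so we also need a $\chi^2$ version of the chain rule above. We obtain it by a change of measure on paths.

### Notation

**Norms.** For a distribution $\mu$ and a real or complex function $g$, let
$$\|g\|_\mu^2=\sum_x|g(x)|^2/\mu(x),$$
with the convention $0/0=0$. We use three facts.

- For a distribution $R$, we have $\|R\|_\mu^2=1+\chi^2(R\|\mu)\ge1$.
- If $\mu\ge\beta\nu$, then $\|g\|_\mu^2\le\|g\|_\nu^2/\beta$.
- The norm is multiplicative: $\|g\otimes h\|_{\mu\otimes\nu}=\|g\|_\mu\|h\|_\nu$.

**Parameters.** We set
$$\gamma=\Big\lceil\frac{100s}{\alpha\varepsilon}\Big\rceil^{-1},\qquad w=100\gamma,\qquad N=\gamma^{-5},\qquad D=\big\lceil(9\Delta+13)\log_2(1/\gamma)\big\rceil .$$
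Note that $s\gamma\le1/100$ and $w\le\alpha\varepsilon/s$. For $0\le j\le\Delta$, the accuracy and size at depth $j$ are
$$\delta_j=\gamma^{\,2+9(\Delta-j)},\qquad K_j=\gamma^{-2(3D)^j}.$$

## 5 Proofs for the learning algorithm

### 5.1 Preliminaries on frames, and fitting a frame to data

A *frame* on a finite set $\Omega$ is a pair $(\mu,f)$, where the *base* $\mu$ is a distribution with full support and $f=(f_1,\dots,f_d)$ is a list of real functions. It has *size* $K$ if $d\le K$ and $|f_a|\le K\mu$ for all $a$. It *$\delta$-captures* a distribution $R$ if
$$\|R-g\|_\mu\le\delta\qquad\text{for some }g=\textstyle\sum_ac_af_a\text{ with }\|c\|_1\le1 .$$

Each frame comes with procedures to evaluate $f$, to sample exactly from $\mu$, and to evaluate an approximation $\hat\mu$ of $\mu$. We call $\sup|\ln(\hat\mu/\mu)|$ the *evaluation error*. It arises only from normalizing constants. We check in Section 5.4 that it is at most $\gamma$ for every distribution that we construct.

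**Lemma 7** (fitting). *There is a procedure $\mathrm{Fit}$ which takes a frame $(\mu,f)$ of size $K$ and evaluation error at most $\gamma$, together with samples from an arbitrary distribution $P$ on $\Omega$. It uses $\mathrm{poly}(K/\gamma)$ samples, operations and calls to the frame. It returns a distribution $M\propto\varphi\mu$, where $\gamma\le\varphi\le\Phi=\mathrm{poly}(K/\gamma)$ and $\varphi(x)$ is computable from $f(x)$ and $\hat\mu(x)$ in $\mathrm{poly}(K)$ operations.*

*With probability at least $1-\gamma^{10}$, we have $M\ge\gamma\mu/2$, the evaluation error of $M$ exceeds that of $\mu$ by at most $\gamma^3$, and every distribution $R$ that is $\gamma^2$-captured by the frame satisfies the following.*

*(a) $\|R\|_M^2\le e^{16\gamma}\|R\|_P^2$.*

*(b) If $P\ge wR$ and $\Lambda=64/w^2$, then $\sum_{x:\,R(x)>\Lambda M(x)}R(x)^2/M(x)\le1/4$.*

*Proof.* Let $P'=(1-\gamma)P+\gamma\mu$ and $u=f/\hat\mu$, so that $\|u\|_2^2\le U:=2K^3$. On the set $\mathcal A=\{A\succeq0:\operatorname{tr}A\le1/\gamma\}$, define
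$$\varphi_A=\sqrt{\gamma^2+u^{\mathsf T}Au},\qquad F(A)=\mathbb E_{P'}\ln\varphi_A-\mathbb E_\mu\varphi_A .$$
Then $\gamma\le\varphi_A\le\Phi:=\sqrt{\gamma^2+U/\gamma}$, and
$$2\nabla F(A)=\mathbb E_{P'}[uu^{\mathsf T}/\varphi_A^2]-\mathbb E_\mu[uu^{\mathsf T}/\varphi_A].$$
The function $F$ need not be concave, but a stationary point is enough. By Lemma 12, we can find $A\in\mathcal A$ such that
$$\langle\nabla F(A),A'-A\rangle\le\gamma\qquad\text{for all }A'\in\mathcal A. \tag{1}$$
Set $\varphi=\varphi_A$, $Z=\mathbb E_\mu\varphi$ and $M=\varphi\mu/Z$. We sample from $M$ by rejection from $\mu$. To evaluate $M$, we use $\varphi\hat\mu/\hat Z$, where $\hat Z$ is a sample mean computed once. By Hoeffding's inequality, $\mathrm{poly}(K/\gamma)$ samples give $|\ln(\hat Z/Z)|\le\gamma^3$ with probability $1-\gamma^{10}/2$.

**Consequences of stationarity.** Since $u^{\mathsf T}Au=\varphi^2-\gamma^2$ and $\varphi\ge\gamma$,
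$$2\langle\nabla F(A),A\rangle=\mathbb E_{P'}[1-\gamma^2/\varphi^2]-\mathbb E_\mu[\varphi-\gamma^2/\varphi]\le\min\{1,\,1+\gamma-Z\}.$$
Taking $A'=0$ in (1) gives $Z\le1+3\gamma$, and hence $M\ge\gamma\mu/2$. Taking $A'=cc^{\mathsf T}/\gamma$ with $\|c\|_1\le1$ gives
$$\mathbb E_{P'}[\langle c,u\rangle^2/\varphi^2]\le\mathbb E_\mu[\langle c,u\rangle^2/\varphi]+2\gamma .$$
For $g=\langle c,f\rangle$ we have $g/M=Z\,(\hat\mu/\mu)\,\langle c,u\rangle/\varphi$. Therefore
$$\mathbb E_{P'}[(g/M)^2]\le Ze^{4\gamma}\|g\|_M^2+2\gamma Z^2e^{2\gamma}\le e^{7\gamma}\|g\|_M^2+3\gamma. \tag{2}$$
By Cauchy–Schwarz, $\|g\|_M^4\le\|g\|_{P'}^2\,\mathbb E_{P'}[(g/M)^2]$. If $\|g\|_M>\|g\|_{P'}$, we substitute (2) and divide by $\|g\|_M^2$ to obtain
$$\|g\|_M^2\le e^{7\gamma}\|g\|_{P'}^2+3\gamma. \tag{3}$$
Otherwise (3) is trivial.

**Proof of (a).** Choose $g$ as above with $\|R-g\|_\mu\le\gamma^2$. Both $P'$ and $M$ are at least $\gamma\mu/2$, so $\|R-g\|_{P'}\le\gamma$ and $\|R-g\|_M\le\gamma$. Let $\rho=\|R\|_{P'}$, which satisfies $1\le\rho\le e^{\gamma}\|R\|_P$. Then $\|g\|_{P'}\le e^\gamma\rho$, and (3) gives $\|g\|_M^2\le e^{12\gamma}\rho^2$. Hence
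$$\|R\|_M\le e^{6\gamma}\rho+\gamma\le e^{7\gamma}\rho\le e^{8\gamma}\|R\|_P.$$

**Proof of (b).** Now $P'\ge e^{-2\gamma}wR$, so $\rho^2\le e^{2\gamma}/w$. By (2),
$$\mathbb E_R[(g/M)^2]\le\frac{e^{2\gamma}}{w}\big(e^{19\gamma}\rho^2+3\gamma\big)\le\frac{e^{26\gamma}}{w^2}\le\frac2{w^2}.$$
At points where $R>\Lambda M$ and $g\ge R/2$, we have $R^2/M\le4R\,(g/M)^2/\Lambda$. These points contribute at most $8/(\Lambda w^2)=1/8$. At points where $g<R/2$, we have $R\le2|R-g|$. These contribute at most $4\gamma^2\le1/8$. ∎

### 5.2 A change of measure along a sample path

For a distribution $M$ with full support on $\Omega_1\times\dots\times\Omega_t$, let $M_i^x$ be the law of the $i$-th block given $x_1,\dots,x_{i-1}$.

**Lemma 8** (a product distribution from one sample). *Let $R=R_1\otimes\dots\otimes R_t$ satisfy $\|R\|_M^2\le2/w$ and the conclusion of Lemma 7(b). Set $W(x)=\prod_{i}\|R_i\|^2_{M_i^x}$. Then*
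$$M\{x:W(x)\le4/w\}\ge w^4/2^{14}.$$

*Proof.* Define
$$\Pi(x)=\prod_{i=1}^t\frac{R_i(x_i)^2}{M_i^x(x_i)\,\|R_i\|^2_{M_i^x}}=\frac{R(x)^2}{M(x)\,W(x)} .$$
For fixed $x_1,\dots,x_{i-1}$, the $i$-th factor sums to one over $x_i$. So $\Pi$ is a probability distribution, and
$$\mathbb E_\Pi W=\|R\|_M^2\le2/w.$$
By Markov's inequality, $\Pi\{W>4/w\}\le1/2$. Since $W\ge1$, we also have $\Pi\le R^2/M$, so $\Pi\{R>\Lambda M\}\le1/4$.

The set $\{W\le4/w,\ R\le\Lambda M\}$ thus has $\Pi$-measure at least $1/4$. On this set $\Pi\le\Lambda^2M$. Its $M$-measure is therefore at least $1/(4\Lambda^2)=w^4/2^{14}$. ∎

### 5.3 The product step

Let $(\mu_i,f_i)$, for $i=1,\dots,m$ with $m\le s$, be frames of size $K$ on disjoint blocks of variables. Write $P_{\le t}$ for the marginal of $P$ on the first $t$ blocks.

**Expanding a list.** A *list* $\mathcal L$ consists of at most $N$ product distributions $Q=Q_1\otimes\dots\otimes Q_t$. Each $Q_i$ is either $\mu_i$ or an output of $\mathrm{Fit}$ on the $i$-th frame. In particular $Q_i\ge\gamma\mu_i/2$, and $Q_i$ has an evaluator $\hat Q_i$.

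The frame $\mathrm{Expand}(\mathcal L)$ has the uniform mixture of $\mathcal L$ as its base. For each $Q\in\mathcal L$, it contains all the functions
$$(3s)^D\,h_1\otimes\dots\otimes h_t$$
in which at most $D$ of the $h_i$ are taken from the corresponding $f_i$, and $h_i=\hat Q_i$ for the others. There are at most $N(1+sK)^D$ functions. Each is bounded in absolute value by $2(3s)^D(2K/\gamma)^DQ$, and $Q$ is at most $N$ times the base. So the frame has size
$$K'=2N(6sK/\gamma)^D. \tag{4}$$

**The procedure $\mathrm{Product}$.** Let $\mathcal L_0$ contain only the empty product. For $t=1,\dots,m$:

1. Form the list $\mathcal L^+=\{Q\otimes\mu_t:Q\in\mathcal L_{t-1}\}$.
2. Let $M$ be the output of $\mathrm{Fit}$ on $\mathrm{Expand}(\mathcal L^+)$, with samples from $P_{\le t}$.
3. Draw $N$ independent samples $x$ from $M$. For each $x$ and each $i\le t$, let $Q_i^x$ be the output of $\mathrm{Fit}$ on $(\mu_i,f_i)$, with samples from the approximation $\widetilde M_i^x$ of $M_i^x$ described below.
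4. Let $\mathcal L_t$ consist of the $N$ products $Q_1^x\otimes\dots\otimes Q_t^x$.

Return $\mathrm{Expand}(\mathcal L_m)$.

The refitting in step 3 expresses $\mathcal L_t$ in terms of the input frames alone. Thus $M$ can be discarded after each round, and descriptions do not grow with $t$.

To sample from $\widetilde M_i^x$, choose $Q\in\mathcal L^+$ with probability proportional to $\prod_{l<i}\hat Q_l(x_l)$. Draw $y_i,\dots,y_t$ from the remaining factors of $Q$. Accept with probability $\varphi(x_1,\dots,x_{i-1},y_i,\dots,y_t)/\Phi$ and return $y_i$; otherwise start again. The proposal is within a factor $e^{\pm2\gamma}$ of the conditional law of the base. Hence
$$\widetilde M_i^x\ge e^{-4\gamma}M_i^x. \tag{5}$$

**Proposition 9** (product step). *Let $\delta_0\le\delta\le\gamma^{10}$, and let $R=R_1\otimes\dots\otimes R_m$ satisfy $P_{\le m}\ge wR$. Suppose that the $i$-th frame $\delta$-captures $R_i$ and that $\|R_i\|_{\mu_i}^2\le\gamma^{-7}$, for every $i$. Exclude the event that a call to $\mathrm{Fit}$ fails, and a further event of probability at most $me^{-1/\gamma}$. Then the output frame $(\mu,f)$ $\gamma^{-8}\delta$-captures $R$, and $\|R\|_\mu^2\le\gamma^{-6}$.*

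*Proof.* Write $R_{\le t}=R_1\otimes\dots\otimes R_t$.

**From a list to a frame.** Suppose that a list $\mathcal L$ contains some $Q$ with $\|R_{\le t}\|_Q^2\le\gamma^{-8}$. We claim that $\mathrm{Expand}(\mathcal L)$ $\gamma^{-8}\delta$-captures $R_{\le t}$.

Let $g_i$ be the approximation of $R_i$ in the $i$-th frame. Then
$$\|g_i-R_i\|_{Q_i}\le\theta:=\delta\sqrt{2/\gamma}\le\gamma,\qquad \|\hat Q_i-Q_i\|_{Q_i}\le e^\gamma-1\le2\gamma.$$
Consider
$$G=\sum_{S\subseteq[t],\,|S|\le D}\ \bigotimes_{i\in S}(g_i-\hat Q_i)\otimes\bigotimes_{i\notin S}\hat Q_i. \tag{6}$$
This is a combination of the products $h_1\otimes\dots\otimes h_t$ whose coefficients have $\ell_1$ norm at most $\sum_{r\le D}(2t)^r\le(3s)^D$. It is therefore an admissible combination of the functions in the frame.

The base is at least $Q/N$, and $2^{-D}\le\gamma^{11}\delta_0\le\gamma^{11}\delta$. By Lemma 11, the distance from $G$ to $R_{\le t}$ in the norm of the base is at most
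$$\sqrt N\,\big(2s\theta\gamma^{-4}+3\gamma^{-16}2^{-D}\big)\le(3s\gamma+3\sqrt\gamma)\,\gamma^{-8}\delta\le\gamma^{-8}\delta .$$
This proves the claim.

**From a frame to a better list.** We show by induction that $\mathcal L_t$ contains some $Q$ with $\|R_{\le t}\|_Q^2\le8/w$. This is trivial for $t=0$.

If it holds for $t-1$, then $\mathcal L^+$ contains some $Q$ with $\|R_{\le t}\|_Q^2\le(8/w)\gamma^{-7}\le\gamma^{-8}$. By the claim, the frame in step 2 $\gamma^2$-captures $R_{\le t}$. Since $P_{\le t}\ge wR_{\le t}$, Lemma 7 shows that $M$ satisfies the hypotheses of Lemma 8. Hence one of the $N$ samples has $W(x)\le4/w$, except with probability
$$\exp(-Nw^4/2^{14})\le e^{-1/\gamma}.$$
For this sample, Lemma 7(a) and (5) give
$$\prod_{i\le t}\|R_i\|^2_{Q_i^x}\le e^{20\gamma t}\,W(x)\le8/w .$$
This completes the induction.

Finally, apply the claim to $\mathcal L_m$, and note that $\|R\|_\mu^2\le8N/w\le\gamma^{-6}$. ∎

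### 5.4 Proof of Theorem 2

**The algorithm.** We attach a frame to every node, starting from the leaves.

- A leaf receives the uniform distribution on $[q]$ and the $q$ indicator functions.
- A product node receives the output of $\mathrm{Product}$ on the frames of its children.
- For a sum node $v$, let $\mathcal D(v)$ be the set of non-sum nodes reached from $v$ through sum nodes only. The frame of $v$ has the average of their bases and the union of their functions.

The output $M$ is the result of $\mathrm{Fit}$ on the frame of the root, with samples from $P$.

We analyze the algorithm on the event that no call to $\mathrm{Fit}$ fails and no exceptional event of Proposition 9 occurs. There are at most $s$ rounds of $\mathrm{Product}$ in total, and so at most $3s^2N$ calls to $\mathrm{Fit}$. The event therefore has probability at least $1-3s^2N\gamma^{10}-se^{-1/\gamma}\ge0.99$.

**Sizes and evaluation errors.** By induction, a non-sum node of depth $j$ has a frame of size $K_j/s$, and a sum node of depth $j$ has one of size $K_j$. For leaves this holds because $q\le s$. A sum node loses a factor of at most $s$. For a product node, (4) gives
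$$sK'\le K_{j-1}^{2D+3}\le K_j,$$
since $6s/\gamma\le\gamma^{-2}\le K_{j-1}$ and $2sN\le\gamma^{-6}$.

Next, a node $v$ of depth $j$ has evaluation error at most $j|B_v|\gamma^3$. Indeed, at a product node each factor $Q_i$ on a block $B_i$ has error at most $(j-1)|B_i|\gamma^3+\gamma^3\le j|B_i|\gamma^3$. Errors add under products and do not increase under mixtures. All evaluation errors, including those of intermediate products and of $M$, are thus at most $(s^2+1)\gamma^3\le\gamma$.

**Accuracy.** Apply Lemma 10 with $\eta=w/\alpha\le\varepsilon/s$. Every surviving node $v$ receives a distribution $R_v$, and the marginal of $P$ on $B_v$ is at least $wR_v$. Let $\mu_v$ be the base at $v$. We claim that for a surviving node of depth $j$:

- if $v$ is not a sum node, its frame $\gamma\delta_j$-captures $R_v$, and $\|R_v\|_{\mu_v}^2\le\gamma^{-6}$;
- if $v$ is a sum node, its frame $\delta_j$-captures $R_v$, and $\|R_v\|_{\mu_v}^2\le\gamma^{-7}$.

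A leaf is captured exactly, with squared norm at most $q$. For a product node, use Proposition 9 with $\delta=\delta_{j-1}$, noting that $\gamma^{-8}\delta_{j-1}=\gamma\delta_j$. For a sum node, $R_v$ is a convex combination of the $R_c$ over surviving $c\in\mathcal D(v)$. Take the same combination of their approximations, and use $\mu_v\ge\mu_c/s$ and convexity of the norm.

In particular, the frame of the root $\gamma^2$-captures $R:=R_{\mathrm{root}}$. Lemma 10 also gives $P^\star\ge(1-\varepsilon)R$, so $\mathsf{TV}(R,P^\star)\le\varepsilon$. By Lemma 7(a),
$$\|R\|_M^2\le\frac{e^{16\gamma}}{\alpha(1-\varepsilon)}\le\frac{1+3\varepsilon}{\alpha}.$$

**Complexity.** Every rejection sampler accepts with probability at least $\gamma/\Phi$. So a call to a frame built at depth $j$ takes, in expectation, $K_j^{O(1)}$ operations and calls to frames of smaller depth. Since $\prod_{j\le\Delta}K_j\le K_\Delta^2$, each call costs $K_\Delta^{O(1)}$ in total. The same bound holds for the expected time of the whole algorithm up to its first failure, and for sampling and evaluating $M$.

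We stop the algorithm if it exceeds $100$ times this bound, which loses probability at most $0.01$. As $\ln K_\Delta=2(3D)^\Delta\ln(1/\gamma)$ and $D=O(\Delta L)$, the stated complexity follows.

The data are used only in Lemma 12, to estimate means of functions bounded by $K_\Delta^{O(1)}$ to accuracy $K_\Delta^{-O(1)}$. These estimates can be obtained by statistical queries. ∎

### 5.5 Auxiliary lemmas

The first lemma removes rarely visited nodes. It is used only in the analysis.

**Lemma 10** (pruning). *Let $0<\eta\le1/(2s)$. There is a set of surviving nodes, containing the root, and a distribution $R_v$ on $[q]^{B_v}$ for each of them, such that:*

1. *the children of a surviving product node $v$ survive, and $R_v$ is the product of their distributions;*
2. *for a surviving sum node $v$, $R_v$ is a convex combination of the distributions of its surviving children;*
3. *the marginal of $P^\star$ on $B_v$ is at least $\eta R_v$, and $P^\star\ge(1-s\eta)R_{\mathrm{root}}$.*

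*Proof.* Let $E$ be the event that a run visits no deleted node. Initially nothing is deleted. As long as some undeleted node $v$ has $\mathbb P(v\text{ is visited},E)<\eta$, delete it. Each deletion lowers $\mathbb P(E)$ by less than $\eta$. Hence $\mathbb P(E)\ge1-s\eta\ge\eta$ throughout, and the root is never deleted.

For a surviving $v$, let $R_v$ be the law of the output of a run started at $v$, conditioned on avoiding the deleted nodes. This event has positive probability. The first two properties follow, since the sub-runs below a product node are independent.

A run visits each node at most once. Two visits cannot lie on one path, by acyclicity. They cannot lie below different children of a product node, because those children have disjoint scopes. Given that $v$ is visited, the sub-run from $v$ is independent of the rest of the run. So, given $E$ and a visit to $v$, the variables in $B_v$ have law $R_v$. This proves the third property. ∎

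**Lemma 11** (truncation). *Let $t\le s$, $R=\bigotimes_{i\le t}R_i$, $Q=\bigotimes_{i\le t}Q_i$ and $W=\|R\|_Q^2$. Suppose that $\|\hat Q_i-Q_i\|_{Q_i}\le2\gamma$ and $\|g_i-R_i\|_{Q_i}\le\theta\le\gamma$ for all $i$. Then the function $G$ in (6) satisfies*
$$\|R-G\|_Q\le2t\theta\sqrt W+3W^2\,2^{-D}.$$

*Proof.* For $z\in\mathbb C$, let
$$H(z)=\bigotimes_i\big((1-z)\hat Q_i+zg_i\big)=\sum_rz^rH_r,$$
so that $G=\sum_{r\le D}H_r$. Put $\chi_i^2=\|R_i-Q_i\|_{Q_i}^2$, so that $W=\prod_i(1+\chi_i^2)$.

The function $R_i-Q_i$ sums to zero, and hence is orthogonal to $Q_i$ in $\|\cdot\|_{Q_i}$. For $|z|=2$ it follows that
$$\|(1-z)\hat Q_i+zg_i\|_{Q_i}\le\sqrt{1+4\chi_i^2}+8\gamma\le(1+\chi_i^2)^2\,(1+1/t).$$
Thus $\|H(z)\|_Q\le3W^2$ on this circle. Cauchy's integral formula gives $\|H_r\|_Q\le3W^22^{-r}$, and so $\|H(1)-G\|_Q\le3W^22^{-D}$.

Finally, expand $H(1)=\bigotimes_i(R_i+(g_i-R_i))$. Since $\|R_i\|_{Q_i}\ge1$,
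$$\|H(1)-R\|_Q\le\sqrt W\,\big((1+\theta)^t-1\big)\le2t\theta\sqrt W .$$
Adding the two bounds proves the lemma. ∎

The last lemma is the Frank–Wolfe method for non-concave objectives; see [Lac16].

**Lemma 12** (stationary point). *In the setting of Lemma 7, a matrix satisfying (1) can be found with probability $1-\gamma^{10}/2$, using $\mathrm{poly}(K/\gamma)$ samples, operations and calls to the frame.*

*Proof.* We use the Frobenius norm, in which $\mathcal A$ has diameter at most $2/\gamma$. For $y\ge0$, the second derivatives of $\frac12\ln(\gamma^2+y)$ and $\sqrt{\gamma^2+y}$ are each at most $1/(2\gamma^4)$ in absolute value. So $F$ is $\beta$-smooth on $\mathcal A$, with $\beta=U^2/\gamma^4$.

Start at $A=0$. In each iteration, use fresh samples to obtain an estimate $\Gamma$ of $\nabla F(A)$ with error at most $\gamma^2/16$. This changes each inner product in (1) by at most $\gamma/8$. Then find $A'\in\mathcal A$ which maximizes $\langle\Gamma,A'-A\rangle$ to within $\gamma/4$, by an approximate top eigenvector computation.

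If the value found is at most $\gamma/2$, then (1) holds and we stop. Otherwise $\langle\nabla F(A),A'-A\rangle\ge\gamma/4$. By smoothness, replacing $A$ with $A+\frac{\gamma^3}{16\beta}(A'-A)$ increases $F$ by at least $\gamma^4/(128\beta)$.

Since $\ln\gamma-\Phi\le F\le\ln\Phi$, there are $\mathrm{poly}(K/\gamma)$ iterations. Each entry of the gradient is a difference of means of functions bounded by $U/\gamma^2$. Hoeffding's inequality and a union bound give the sample complexity. ∎

### 5.6 Proofs of the corollaries

*Proof of Corollary 3.* Apply Theorem 2 with $\alpha=1$ and accuracy $\varepsilon^2/4$. The inequality $\mathsf{TV}\le\frac12\sqrt{\chi^2}$ gives
$$\mathsf{TV}(P^\star,M)\le\varepsilon^2/4+\sqrt3\,\varepsilon/4\le\varepsilon.$$

For the KL guarantee, learn to TV error $\varepsilon'$, and let $M'$ be the mixture of the output with the uniform distribution, the latter having weight $\varepsilon'$. Then $\mathsf{TV}(P^\star,M')\le2\varepsilon'$ and $P^\star/M'\le q^n/\varepsilon'$. Since $r\ln r\le(r-1)(1+\ln r)$ for $r\ge1$,
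$$\mathsf{KL}(P^\star\|M')\le2\varepsilon'\big(1+\ln(q^n/\varepsilon')\big).$$
This is at most $\varepsilon$ for $\varepsilon'=\varepsilon^2/(100s^2)$. ∎

*Proof of Corollary 4.* For each tree, each hidden variable and each of its states, create a product node. Give it one leaf for each observed child of the variable. Give it one sum node for each hidden child, weighted by the corresponding row of the transition matrix. A sum node at the root chooses a tree and the state of its top variable. This network has product depth at most $\Delta$ and size $O(n\Delta k^3)$. ∎

*Proof of Corollary 5.* Divide $[0,1]$ into $q=\lceil2nV/\varepsilon\rceil$ equal cells. Replacing a leaf density by its histogram changes it by at most $V/q$ in TV. A run visits $n$ leaves, so the network changes by at most $\varepsilon/2$. The cell indices of the data follow an SPN with the same graph. Learn their law to accuracy $\varepsilon/2$, and draw uniformly within the chosen cells. ∎

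## 6 Proof of the lower bound

*Proof of Theorem 6.*

**The architecture.** Split $n=b^\Delta2^b$ variables into $b^{\Delta-1}$ *bottom regions* of $r=b2^b$ variables each. Arrange these as the leaves of a complete $b$-ary tree of height $\Delta-1$. Each vertex of the tree defines a region, namely the union of the bottom regions below it.

Each region $B$ has a product node $(B,\sigma)$ for every $\sigma\in\{0,1\}^b$, and two sum nodes $[B,0]$ and $[B,1]$. The edges are as follows.

- The children of $[B,a]$ are the nodes $(B,\sigma)$ for which $\sigma$ has parity $a$.
- If $B$ has subregions $B_1,\dots,B_b$, the children of $(B,\sigma)$ are the nodes $[B_i,\sigma_i]$.
- If $B$ is a bottom region, then $(B,\sigma)$ has $r$ leaves of its own.
- The root is a sum node over the two sum nodes of the top region.

The product depth is $\Delta$. There are at most $2b^{\Delta-1}$ regions, each contributing at most $3\cdot2^br$ nodes and edges. The size is thus at most $6b^\Delta4^b+3\le2^{3b+3}$.

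**The parameters.** Let $\mathcal S$ be the family of sets $S\subseteq[n]$ with exactly $b$ elements in each bottom region. Then
$$|\mathcal S|=\binom rb^{b^{\Delta-1}}\ge2^{\,b^{\Delta+1}}.$$
Fix $S\in\mathcal S$. Below a bottom node $(B,\sigma)$, set the $i$-th variable of $S\cap B$ equal to $\sigma_i$, and make the other variables uniform. Give the nodes $[B,a]$ uniform weights.

By induction, $[B,a]$ generates the uniform distribution on the strings in $\{0,1\}^B$ whose parity on $S\cap B$ is $a$. Indeed, under that distribution the parities of the subregions are uniform subject to having total parity $a$. Given these parities, the subregions are independent and uniform.

Give the root the weights $(0.95,0.05)$. The network then generates
$$P_S=(1+0.9\,\chi_S)\,\mathcal U,\qquad\chi_S(x)=(-1)^{\sum_{i\in S}x_i},$$
where $\mathcal U$ is uniform. Distinct $P_S$ are at TV distance $0.45$.

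**Counting.** Consider the oracle which answers a query $\psi$ with $\mathbb E_{\mathcal U}\psi$ whenever that answer is within tolerance, and answers exactly otherwise. We have
$$\mathbb E_{P_S}\psi-\mathbb E_{\mathcal U}\psi=0.9\,\mathbb E_{\mathcal U}[\psi\chi_S].$$
By Parseval's identity, the answer $\mathbb E_{\mathcal U}\psi$ is within tolerance for all but at most $\tau^{-2}$ sets $S$.

Fix the random choices of the algorithm. For all but at most $J/\tau^2$ sets $S$, it sees the same answers and returns the same output. This output is within $1/5$ of at most one $P_S$. For $S$ uniform in $\mathcal S$, the success probability is therefore at most $(J/\tau^2+1)/|\mathcal S|$. Hence $J/\tau^2\ge|\mathcal S|/2-1\ge|\mathcal S|/4$. ∎

## 7 Conclusion

We have shown that an SPN of constant product depth can be learned in quasi-polynomial time for every choice of its parameters. Each product layer multiplies the exponent of the running time by one logarithm, and statistical query algorithms cannot avoid this cost.

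The main limitation is that the architecture must be given. Since zero weights are allowed, it is enough to know a larger architecture containing the true one, but we do not know how to search over all partitions of the variables. Two further questions are whether the same running time can be achieved with polynomially many samples, and whether the output can itself be a small SPN.

## References

[AA20] I. Aden-Ali and H. Ashtiani. On the sample complexity of learning sum-product networks. AISTATS, 2020.

[ACH+11] A. Anandkumar, K. Chaudhuri, D. Hsu, S. Kakade, L. Song and T. Zhang. Spectral methods for learning multivariate latent tree structure. NeurIPS, 2011.

[Aus20] T. Austin. Multi-variate correlation and mixtures of product measures. *Kybernetika*, 2020.

[BBK+25] A. Bakshi, J. Bostanci, W. Kretschmer, Z. Landau, J. Li, A. Liu, R. O'Donnell and E. Tang. Learning the closest product state. STOC, 2025.

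[BFJ+94] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. STOC, 1994.

[CCL+23] S. Chen, S. Chewi, J. Li, Y. Li, A. Salim and A. R. Zhang. Sampling is as easy as learning the score: theory for diffusion models with minimal data assumptions. ICLR, 2023.

[CM19] S. Chen and A. Moitra. Beyond the low-degree algorithm: mixtures of subcubes and their applications. STOC, 2019.

[CVV20] Y. Choi, A. Vergari and G. Van den Broeck. Probabilistic circuits: a unifying framework for tractable probabilistic models. Technical report, 2020.

[Dar03] A. Darwiche. A differential approach to inference in Bayesian networks. *J. ACM*, 2003.

[DD26] Do Ngoc Tuan and Dao Quang Hiep. Optimal recovery from moments and polynomial-time density estimation for Gaussian location mixtures. arXiv:2611.36890, 2026.

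[DK20] I. Diakonikolas and D. Kane. Small covers for near-zero sets of polynomials and learning latent variable models. FOCS, 2020.

[FOS08] J. Feldman, R. O'Donnell and R. Servedio. Learning mixtures of product distributions over discrete domains. *SIAM J. Comput.*, 2008.

[GJM+24] S. Gordon, E. Jahn, B. Mazaheri, Y. Rabani and L. Schulman. Identification of mixtures of discrete product distributions in near-optimal sample and time complexity. COLT, 2024.

[GKL25] K. Gatmiry, J. Kelner and H. Lee. Learning mixtures of Gaussians using diffusion models. COLT, 2025.

[JO14] P. Jain and S. Oh. Learning mixtures of discrete product distributions using spectral decompositions. COLT, 2014.

[Kea98] M. Kearns. Efficient noise-tolerant learning from statistical queries. *J. ACM*, 1998.

[KMR+94] M. Kearns, Y. Mansour, D. Ron, R. Rubinfeld, R. Schapire and L. Sellie. On the learnability of discrete distributions. STOC, 1994.

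[Lac16] S. Lacoste-Julien. Convergence rate of Frank–Wolfe for non-convex objectives. arXiv:1607.00345, 2016.

[LB99] J. Li and A. Barron. Mixture density estimation. NeurIPS, 1999.

[Lew78] D. Lewis. Finite dimensional subspaces of $L_p$. *Studia Math.*, 1978.

[LMN93] N. Linial, Y. Mansour and N. Nisan. Constant depth circuits, Fourier transform, and learnability. *J. ACM*, 1993.

[MM14] J. Martens and V. Medabalimi. On the expressive efficiency of sum product networks. arXiv:1411.7717, 2014.

[MR06] E. Mossel and S. Roch. Learning nonsingular phylogenies and hidden Markov models. *Ann. Appl. Probab.*, 2006.

[PD11] H. Poon and P. Domingos. Sum-product networks: a new deep architecture. UAI, 2011.

[PSD26] Learning Gaussian mixture models using PSD density fitting. arXiv:2612.38154, 2026.

[RC21] A. Rudi and C. Ciliberto. PSD representations for effective probability models. NeurIPS, 2021.

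[RT12] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA, 2012.
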